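# THE EXACT INTEGRALITY GAP OF THE CONFIGURATION LP FOR MAX-MIN FAIR ALLOCATION WITH MANY PEOPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far rounding of the configuration LP for max-min fair allocation can be improved. For every sufficiently large number $k$ of people, the integrality gap is exactly $\lfloor\sqrt k\rfloor$, for additive and for monotone submodular utilities. For XOS utilities it is exactly $\lfloor\frac12+\sqrt{k-3/4}\rfloor$. The main step is a lower bound on the number of people in any instance with a given large gap, which explicit examples meet with equality.

We also settle the trade-off that arises when $r$ people may be excluded. For additive and submodular utilities the gap is exactly $\lfloor\sqrt{k/(r+1)}\rfloor$ once $k$ exceeds a fixed polynomial in $r+1$. For all three classes it is $(1+o(1))\sqrt{k/(r+1)}$ whenever $k/(r+1)\to\infty$.

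## 1. Introduction

In max-min fair allocation, a finite set of indivisible goods is divided among $k$ people so as to maximize the smallest utility. Person $i$ has a monotone utility function $u_i$ with $u_i(\emptyset)=0$. We consider three increasingly general classes: additive, submodular and XOS utilities. An XOS function is a maximum of nonnegative additive functions.

The standard relaxation is the configuration LP of Bansal and Sviridenko [4], who showed that its integrality gap is $\Omega(\sqrt k)$. Asadpour and Saberi [1] rounded it within $O(\sqrt k\log^3k)$ for additive utilities. Their method draws a random matching of the big goods and lets the unmatched people compete for what remains. Saha and Srinivasan [12] reduced the factor to $O(\sqrt{k\log k})$. Recently, Chen, Feng, Hu, Li and Zhang [7] obtained $O(\sqrt k)$, even for subadditive utilities. For additive and submodular utilities their rounding loses a factor $128\lceil\sqrt k\rceil$.

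Asadpour and Saberi also observed that excluding a few people helps quadratically [1, Section 5.1]. For $\alpha>48\log k$, all but $O(k/(\alpha^2\log k))$ people can be given an $\Omega(1/(\alpha\log^3k))$ fraction of the optimum. Other trade-offs of this kind are studied in [8, 10].

In this paper we find the exact limit of both results of [1]. Let $T^*$ be the value of the LP, and let $\mathrm{OPT}_r$ be the largest utility that can be given simultaneously to all but $r$ people. For a class of utilities, let $\Gamma(k,r)$ be the least number such that $T^*\le\Gamma(k,r)\,\mathrm{OPT}_r$ on all instances with $k$ people. Thus $\Gamma(k,0)$ is the usual integrality gap. We prove in Theorem 18 that, for an absolute constant $\kappa$ and all $k\ge(2r+2)^\kappa$,

$$
\Gamma(k,r)=\begin{cases}\Big\lfloor\sqrt{\frac{k}{r+1}}\Big\rfloor&\text{for additive and for submodular utilities,}\\[6pt]\Big\lfloor\frac12+\sqrt{\frac{k}{r+1}-\frac34}\Big\rfloor&\text{for XOS utilities.}\end{cases}
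$$

The examples attaining these values are essentially known. The additive one is a trimmed version of the instance in [4], and the XOS one appears in [7]. Our contribution is the proof that no example can do with even one person fewer.

The proof has two parts. First, we give a rounding in which the expected number of people with utility at most $T^*/\alpha$ is at most $(1+o(1))k/\alpha^2$, where $o(1)\to0$ as $\alpha\to\infty$, uniformly in $k$ (Theorem 9). The constant 1 is optimal. For additive utilities this yields a randomized polynomial-time $(1+o(1))\sqrt k$-approximation. Second, we show that an instance for which this bound is nearly tight must resemble the example. The resemblance is expressed through the parallel classes of a matroid, and it is precise enough to count the people exactly.

The closest earlier work is [7]. The price of a bundle, the bound on the total price, and the Cauchy–Schwarz estimate in Section 4.1 appear there. So does the combination of equal sharing of unmatched goods with Shmoys–Tardos rounding [13]. To avoid losing a constant factor, we average many independent matchings, and a person left unmatched in one round draws only on goods left unmatched in the *other* rounds. This reduces the variance and makes the supply of a good independent of the competition for it.

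Our results concern this relaxation only. With $m$ goods, other methods give $O(m^\epsilon)$-approximations for additive [6] and submodular [3] utilities. On the negative side, factors below 2 are NP-hard [5], and polylogarithmic factors are impossible in polynomial time under the Almost-Exponential Time Hypothesis [2].

Section 2 gives the examples. Sections 3 and 4 describe and analyze the rounding, and Section 5 proves the exact bound.

## 2. The Relaxation and the Examples

For a target $T$, the configuration LP has a variable $x_{i,C}\ge0$ for each person $i$ and each bundle $C$ with $u_i(C)\ge T$. Its constraints are

$$
\sum_Cx_{i,C}=1\quad\text{for each person }i,\qquad\sum_i\sum_{C\ni j}x_{i,C}\le1\quad\text{for each good }j.\tag{1}
$$

The largest feasible target is $T^*$. Throughout, we write $s=r+1$ and call a person *unhappy* if her utility is at most 1.

**LEMMA 1.** *Let $n\ge2$ be an integer. If $k\ge sn^2$, there is an additive instance with $k$ people, $T^*\ge n$ and $\mathrm{OPT}_r\le1$. If $k\ge s(n^2-n+1)$, there is such an XOS instance.*

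*Proof.* Take $n$ disjoint blocks of $n$ goods. Each block has $n-1$ *helpers*, who value each of its goods at $n$, and one *leader*, who values each of its goods at 1. Add $n-1$ further goods, each worth $n$ to every leader. All other values are zero. This gadget has $n^2$ people.

Give each helper each good of her block with weight $1/n$. Give each leader her whole block with weight $1/n$, and each further good with weight $1/n$. This satisfies (1) for $T=n$. In any allocation, some leader gets none of the further goods. Either she is unhappy, or she holds two goods of her block and one of its helpers is unhappy.

For XOS utilities, delete the further goods and replace the leaders by one person, whose utility is the largest number of goods she holds in a single block. The same argument applies, with $n^2-n+1$ people.

Finally, take $s$ disjoint copies of the gadget, and give every remaining person a private good of value $n$. □

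## 3. Description of the Rounding

From now on the utilities are XOS, and $x$ is a solution of (1). A good $j$ is *big* for $i$ if $u_i(\{j\})>1$. Let $G$ be the bipartite graph joining each person to her big goods.

Whenever a bundle in the support of $x$ contains a big good of its owner, replace the bundle by one such good. These singletons form a fractional matching $w$ in $G$. For a vertex $v$, let $m_v$ be the total weight at $v$, and call $f_v=1-m_v$ its *slack*. For any vector we use the notation $f(S)=\sum_{v\in S}f_v$.

The remaining pairs $\pi=(i,C)$ with $x_\pi>0$ are *flow pairs*. They satisfy

$$
\sum_{\pi\text{ of }i}x_\pi=f_i,\qquad\sum_{\pi:\,j\in C}x_\pi\le f_j.\tag{2}
$$

For each flow pair fix a nonnegative additive function $a=a^\pi$ on $C$ with $a(C)\ge T$ and $a(S)\le u_i(S)$ for all $S\subseteq C$. It exists because $u_i$ is XOS, and $a_j\le1$ for every $j\in C$.

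We need two rounding tools. The first is the dependent rounding of [9], with the correlation property proved in [12]. We include the short argument.

**LEMMA 2.** *Given a fractional bipartite matching with slacks $g$, one can sample a matching in which each vertex $v$ is unmatched with probability $g_v$. For any set $S$ of vertices on one side, all of $S$ is unmatched with probability at most $\prod_{v\in S}g_v$.*

*Proof.* Among the fractional edges choose a cycle or, if there is none, a maximal path. Alternately add and subtract a random amount of mean zero along it, so that all weights stay in $[0,1]$ and one becomes integral. Repeat until no fractional edge is left.

Only the two ends of a path change their slack. If they are on the same side, the changes are opposite. Hence each slack is a martingale, and the product of the slacks over $S$ is a supermartingale. □

The second tool is the rounding of Shmoys and Tardos [13], with a bound on its failure probability. Define

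$$\psi(X)=\min\{1,\max\{0,2-X\}\}.$$

**LEMMA 3.** *Consider a fractional assignment that uses each good at most once. Suppose person $i$ holds a total amount $b_i\le1$ of big goods, together with other goods that have additive values in $[0,1]$ and total fractional value $X_i$. There is a random allocation in which, for every $i$, the probability that she gets no big good and gets value at most 1 from the other goods is at most $(1-b_i)\psi(X_i)$.*

*Proof.* Assign value 1 to the big goods. List the fractions held by $i$ in nonincreasing order of value, big goods first. Cut the list into slots of size 1, except that the last slot may be smaller. This defines a fractional matching between slots and goods. Sample a matching with these edge marginals.

Let $p$ be the probability to be bounded, and let $V$ be the value that $i$ receives. All her big goods are in the first slot, so $p\le1-b_i$. This settles the case $X_i\le1$.

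Every full slot is matched, and the smallest value in a slot is at least the largest value in the next. The ranges of the slots therefore telescope, and $V$ lies in a fixed interval of length 1. If $p>0$, it follows that $V\le2$ always, so $b_i+X_i=\mathbb EV\le2-p$. Thus $p=0$ if $X_i\ge2$. For $1\le X_i\le2$, either $p=0$ or

$$p\le(1-b_i)-(X_i-1)\le(1-b_i)(2-X_i).\qquad\square$$

In Section 5 we will need to round modified solutions, so we describe the algorithm for a slightly more general input. A *plan* consists of a fractional matching in $G$ with slacks $g$, and weights $y_\pi\ge0$ on the flow pairs with $\sum_{\pi\text{ of }i}y_\pi=g_i$. The *load* of a good $j$ is $\sum_{\pi:j\in C}y_\pi$. The *original plan* has $g=f$ and $y=x$.

> **Algorithm 1.** The input is a plan and an integer $L\ge2$.
>
> 1. Perform $L$ independent rounds. In each round, sample a matching by Lemma 2. Every unmatched person $i$ then independently *requests* one of her flow pairs, choosing $\pi$ with probability $y_\pi/g_i$.
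> 2. Cut each good into $L$ equal pieces, one per round. If the good is matched in round $\ell$, give piece $\ell$ to its partner. Otherwise divide piece $\ell$ equally among the requests that contain the good and were made in rounds other than $\ell$.
> 3. The *value* $X$ of a request for $\pi$ is the $a^\pi$-value of the fractions it received. Each person keeps her matched pieces and the fractions of her most valuable request, if she made any.
> 4. Round this fractional assignment by Lemma 3.

A person makes $L(1-b_i)$ requests, and $\psi$ is nonincreasing. Lemma 3 therefore gives

$$
\mathbb E[\text{number of unhappy people}]\le\sum_\pi y_\pi\,\mathbb E_\pi[\psi(X)].\tag{3}
$$

Here $\mathbb E_\pi$, and later $\Pr_\pi$, are conditioned on $\pi$ being requested in round 1, and $X$ is the value of that request.

## 4. Analysis

We first assign a price to each flow pair so that the total price is at most $k$. We then estimate the value of a request. Together these bound each term of (3) in terms of its price.

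### 4.1. Prices

For a flow pair $\pi=(i,C)$ and $S\subseteq C$, define

$$
c(S)=\sum_{j\in S}\frac{m_j}{f_j},\qquad t(S)=\sum_{j\in S}a_jf_j,\qquad\nu(S)=\sum_{j\in S}a_j^2f_j(1-f_j).
$$

The denominators are positive by (2), and $\nu(S)\le\min\{t(S),c(S)\}$. We omit the argument when $S=C$. We write $t_g$ and $\nu_g$ when the slacks $g$ replace $f$. The *price* of $\pi$ is $1+c$, and we put $z_\pi=(1+c)/T^2$. By (2),

$$
T^2\sum_\pi x_\pi z_\pi\le\sum_{\text{people }i}f_i+\sum_{\text{goods }j}m_j=k.\tag{4}
$$

**LEMMA 4.** *If $a_j\le\theta$ for all $j\in S$, then $a(S)^2\le t(S)\big(a(S)+\theta c(S)\big)$.*

*Proof.* By Cauchy–Schwarz, $a(S)^2\le t(S)\sum_{j\in S}a_j/f_j$. Now use $1/f_j=1+m_j/f_j$. □

**COROLLARY 5.** *For every flow pair:*

*(i) if $t\ge1$, then $(\nu+1)/t^2\le\min\{4z_\pi,2\}$;*

*(ii) if $t<K$ and $T\ge2K$, then $z_\pi\ge1/(2K)$.*

*Proof.* Lemma 4 gives $t\ge T^2/(T+c)$, which implies (ii). For (i), first note that $(\nu+1)/t^2\le2/t\le2$. If $c>T$, then $2/t\le4c/T^2$. If $c\le T$, use $t\ge T/2$ and $\nu\le c$. □

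### 4.2. The Value of a Request

Fix any plan, and condition on a request for $\pi=(i,C)$ in round 1. Let $Z_j^\ell$ indicate that $j$ is unmatched in round $\ell$. For $S\subseteq C$, put

$$Y=\frac1{L-1}\sum_{\ell=2}^L\sum_{j\in S}a_jZ_j^\ell.$$

For an integer $h\ge1$, let $W$ be the contribution to $Y$ of those terms $(\ell,j)$ for which more than $h$ requests outside round $\ell$ contain $j$.

**LEMMA 6.** *If every good of $S$ has load at most $\Lambda$, then*

$$
\mathbb E_\pi Y=t_g(S),\qquad\mathrm{Var}_\pi Y\le\frac{\nu_g(S)}{L-1},\qquad\mathbb E_\pi W\le t_g(S)\frac{(L\Lambda)^h}{h!},\qquad X\ge\Big(1-\frac1L\Big)\frac{Y-W}h.
$$

*Proof.* The first two statements follow from Lemma 2 and the independence of the rounds. The last follows from step 2.

For the third, fix $j$ and $\ell\ge2$. For each $(i',\ell')\ne(i,1)$ with $\ell'\ne\ell$, consider the event that $i'$ requests a bundle containing $j$ in round $\ell'$. The unconditional probabilities of these events sum to at most $L\Lambda$.

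The conditional probability that any $h$ given events all occur is at most the product of their unconditional probabilities. To see this, apply Lemma 2 in each round, including $i$ in the set of people for round 1, and divide by $y_\pi$. Hence at least $h$ of the events occur with probability at most $(L\Lambda)^h/h!$. The whole family is independent of $Z_j^\ell$, and the bound follows. □

**LEMMA 7.** *Let $\xi,\Lambda\ge1$. If all loads are at most $\Lambda$ and $t_g\ge200\xi^2L\Lambda$, then*

$$\Pr\nolimits_\pi[X<\xi]\le\frac{8(\nu_g+1)}{Lt_g^2}.$$

*Proof.* Take $S=C$ and $h=\lfloor t_g/(8\xi)\rfloor\ge24\xi L\Lambda$. Then $(L\Lambda)^h/h!\le e^{-h}$ and $Lt_g^2\le256h^5\le e^h$. By Markov's and Chebyshev's inequalities,

$$\Pr\nolimits_\pi[W>t_g/4]\le\frac4{Lt_g^2},\qquad\Pr\nolimits_\pi[Y<t_g/2]\le\frac{8\nu_g}{Lt_g^2}.$$

Outside these two events, $X\ge t_g/(8h)\ge\xi$. □

### 4.3. The Number of Unhappy People

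Put $\Phi(z)=\psi(1/z)$. The difference $z-\Phi(z)$ equals $z$ on $(0,\frac12]$, equals $(1-z)^2/z$ on $[\frac12,1]$, and equals $z-1$ on $[1,\infty)$. Hence

$$
\Phi(z)\le z\quad(z>0),\qquad z-\Phi(z)\ge z(1-z)^2\quad(0<z\le1).\tag{5}
$$

**LEMMA 8.** *For $0<\epsilon\le1$ there are $L=O(\epsilon^{-3})$ and $T_0(\epsilon)=O(\epsilon^{-16})$ with the following property. If $T\ge T_0(\epsilon)$, then under the original plan every flow pair satisfies*

$$\mathbb E_\pi[\psi(X)]\le\Phi(z_\pi)+\epsilon z_\pi.$$

*Proof.* Let $\eta=\epsilon/40$, $L=\lceil4/\eta^3\rceil$, $K_0=800L$ and $T_0=(2K_0L/\eta^2)^2$. Write $z=z_\pi$.

If $t\ge K_0$, apply Lemma 7 with $\xi=2$ and $\Lambda=1$. With Corollary 5(i), it gives $\mathbb E_\pi[\psi(X)]\le32z/L\le\epsilon z$.

Now suppose $t<K_0$, so that $z\ge1/(2K_0)$. Let $S=\{j\in C:f_j\le T^{-1/2}\}$. Then $a(C\setminus S)\le K_0\sqrt T$, and Lemma 4 gives

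$$
t(S)\ge\frac{(T-K_0\sqrt T)^2}{T+c}\ge\frac{(1-K_0/\sqrt T)^2}{z(1+2K_0/T)}\ge\frac{1-\eta}z.
$$

The loads on $S$ are at most $T^{-1/2}$. Lemma 6 with $h=1$ yields

$$
\Pr\nolimits_\pi[Y<(1-\eta)t(S)]\le\frac1{\eta^2(L-1)t(S)}\le\eta z,\qquad\Pr\nolimits_\pi[W>\eta t(S)]\le\frac L{\eta\sqrt T}\le\eta z.
$$

Outside these events, $X\ge(1-4\eta)/z$. If $z\le1/3$, this implies $\psi(X)=0$. If $z>1/3$, it implies $\psi(X)\le\Phi(z)+4\eta/z\le\Phi(z)+36\eta z$. In both cases $\mathbb E_\pi[\psi(X)]\le\Phi(z)+38\eta z$. □

**THEOREM 9.** *Let the utilities be XOS, let (1) be feasible for $T>0$, and let $0<\epsilon\le1$ and $\alpha\ge T_0(\epsilon)$. There is a random allocation in which the expected number of people with utility at most $T/\alpha$ is at most $(1+\epsilon)k/\alpha^2$.*

*Proof.* Scale the utilities so that $T=\alpha$. Combine (3), Lemma 8, (5) and (4). □

**COROLLARY 10.** *For additive, submodular and XOS utilities, $\Gamma(k,r)=(1+o(1))\sqrt{k/(r+1)}$ as $k/(r+1)\to\infty$.*

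*Proof.* The lower bound is Lemma 1. For the upper bound take $\alpha^2=(1+2\epsilon)k/s$ in Theorem 9. By Markov's inequality, with probability at least $\epsilon/(1+2\epsilon)$ at most $r$ people have utility at most $T/\alpha$. □

For additive utilities, (1) can be solved for a target of at least $(1-\epsilon)T^*$ in polynomial time [4], and Algorithm 1 runs in polynomial time. Repeating it gives the approximation algorithm mentioned in the introduction.

## 5. No Smaller Example Exists

In this section we prove that the instances of Lemma 1 have the fewest people possible.

**THEOREM 11.** *There is an absolute constant $\kappa_0$ such that the following holds for all integers $s\ge1$ and $n\ge(2s)^{\kappa_0}$. Suppose (1) is feasible for some $T>n-1$ and every allocation leaves at least $s$ people unhappy. Then $k\ge s\sigma$, where $\sigma=n^2$ for submodular utilities and $\sigma=n^2-n+1$ for XOS utilities.*

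Assume the hypotheses, and suppose for a contradiction that $k<s\sigma$. We proceed in four steps. We show that the pairs that are hard to serve have total weight at most slightly above $s$. We then find a set of people who play the role of the leaders. Next we show that their inexpensive bundles contain blocks like those of Lemma 1. Finally we count.

Fix the parameters

$$
\gamma=\frac1{300},\qquad B=s+3,\qquad L=\frac{3000(B+1)^2}\gamma,\qquad\xi=\frac8\gamma,\qquad K=400\xi^2L(B+1),
$$

$$
\delta=\frac\gamma{12K},\qquad\beta=\frac\delta{4s},\qquad\epsilon=\frac{\delta\beta^2}{3s}.
$$

We require $n\ge1232K$ and $n-1\ge\max\{T_0(\epsilon),3/\epsilon\}$. These bounds are polynomial in $s$, so they hold for a suitable $\kappa_0$. Since $k<sn^2<s(T+1)^2$, we have

$$k/T^2\le(1+\epsilon)s.\tag{6}$$

### 5.1. Hard Pairs

Call a flow pair *easy* if $t\ge K$, and *hard* otherwise.

**LEMMA 12.** *The hard pairs have total weight at most $s+\gamma/4$.*

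*Proof.* Apply (3) and Lemma 8, with the number of rounds specified in that lemma. Every allocation leaves $s$ people unhappy, so $s\le\sum_\pi x_\pi(\Phi(z_\pi)+\epsilon z_\pi)$. By (4) and (6),

$$\sum_\pi x_\pi\big(z_\pi-\Phi(z_\pi)\big)\le(1+\epsilon)^2s-s\le3\epsilon s.$$

By (5), the pairs with $z_\pi<1-\beta$ satisfy $\sum x_\pi z_\pi\le3\epsilon s/\beta^2=\delta$. By Corollary 5(ii), the hard ones among them have weight at most $2K\delta$. The pairs with $z_\pi\ge1-\beta$ have weight at most $(1+\epsilon)s/(1-\beta)\le s+\delta$. The total is at most $s+3K\delta=s+\gamma/4$. □

### 5.2. Finding the Leaders

Let $E$ be the set of people who own an easy pair, and let $H$ be the set of all other people. Then $f(H)\le s+\gamma/4$.

Consider the maximum matchings of $H$ into the goods in $G$. Let $d$ be the number of people of $H$ that each of them misses. Let $D$ be the set of people of $H$ missed by at least one of them, and let $N$ be the set of neighbors of $D$. The Dulmage–Mendelsohn theorem (see [11]) states that every such matching matches all of $N$ into $D$. Consequently:

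- $|D|-|N|=d$;
- for every $i\in D$, the set $N$ can be matched into $D\setminus\{i\}$;
- $H\setminus D$ can be matched to goods outside $N$.

Put $\mu=f(H)-d$. Call a set $J$ of goods *spare* if $J\cap N=\emptyset$ and $H\setminus D$ can be matched to goods outside $N\cup J$. The spare sets are the independent sets of a matroid: the dual of a transversal matroid, with the goods of $N$ added as loops. Denote its rank function by $\mathrm{rk}$. The goods that are not loops are partitioned into parallel *classes*. Two of them form a spare set exactly when they lie in different classes.

The next lemma repairs $w$ so that it covers all of $H\setminus D$.

**LEMMA 13.** *We have $f(D)\ge d$. For every spare set $J$ there is a random matching in $G$ that avoids $D\cup N\cup J$, covers $H\setminus D$, and has the following property. Set $g_j=0$ on $N\cup J$, and let $g_v$ be the probability that $v$ is unmatched for $v\notin D\cup N\cup J$. Then*

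$$\sum_{\text{goods }j}(f_j-g_j)+\sum_{i\in E}(g_i-f_i)=\mu+|J|,\tag{7}$$

*and every term on the left is nonnegative. Moreover, every set $Q$ of goods satisfies*

$$f(Q)\le\mathrm{rk}(Q)+\mu.\tag{8}$$

*Proof.* Let $\omega$ be the weight of $w$ between $N$ and the people outside $D$. Counting the weight at $N$ gives $|N|-f(N)=|D|-f(D)+\omega$. Hence $f(D)-d=f(N)+\omega\ge0$.

Delete $D\cup N\cup J$ from $w$. The remaining goods keep their slacks, and the total slack of the remaining people grows by $\omega+m(J)$. Sample a matching $M$ with the remaining edge weights as marginals. Fix a matching $M^*$ of exactly the people of $H\setminus D$ to goods outside $N\cup J$.

Every person of $H\setminus D$ missed by $M$ is an end of a path in $M\triangle M^*$. The other end is either a good missed by $M$ or a person of $E$ covered by $M$. These paths are disjoint, and we switch $M$ along all of them. Each switch covers one more good or uncovers one person of $E$. The left side of (7) therefore has nonnegative terms and equals

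$$f(H\setminus D)+\omega+m(J)+f(N)+f(J)=\mu+|J|.$$

For (8), take $J=\emptyset$. The unmatched goods outside $N$ always form a spare set, so $g(Q)\le\mathrm{rk}(Q)$. Now apply (7). □

The people outside $D$ can be served while most of every unmatched piece is held back. This severely restricts what the people in $D$ can want.

**LEMMA 14.** *We have $d=s$ and $0\le\mu\le\gamma/4$. For every $i\in D$:*

*(a) every spare set $J$ with $|J|\le2$ has $u_i(J)\le1$;*

*(b) if $(i,C)$ is a flow pair, $J\subseteq C$ is spare, $|J|\le1$ and $\theta=1-a(J)>0$, then every $Q\subseteq C\setminus(N\cup J)$ on which $a_j\le\theta$ has $t(Q)\le(1+\gamma+|J|)\theta$.*

*Proof.* Let $J$ be spare with $|J|\le2$, and take $g$ from Lemma 13. We form a plan for the people outside $D$. The goods of $N\cup J$ are unavailable, which we express by setting $Z_j^\ell=0$ for them. Every easy pair keeps its weight $x_\pi$. For each $i'\in E$, we add to one of her easy pairs the weight needed to reach $g_{i'}$. Hard pairs get weight zero.

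The added weight equals the weight of the hard pairs of $E$ plus $\sum_{i'\in E}(g_{i'}-f_{i'})$. It is therefore at most

$$\big(s+\gamma/4-f(H)\big)+\mu+2\le B.$$

So all loads are at most $B+1$. Equation (7) also gives $\sum_j(f_j-g_j)\le B$. Hence every easy pair has $t_g\ge t-B\ge t/2$ and $\nu_g\le\nu+B$. By Lemma 7 and Corollary 5(i),

$$\Pr\nolimits_\pi[X<\xi]\le\frac{32(B+1)(\nu+1)}{Lt^2}\le\frac{32(B+1)}L\min\{4z_\pi,2\}.$$

Run Algorithm 1 on this plan, but give the requests only a $\gamma/4$ fraction of each unmatched piece. A request with $X\ge\xi$ still has value at least 2. We apply (3) to the scaled values, using the bound $4z_\pi$ for the original weight and the bound 2 for the added weight. By (4) and (6), the expected number of unhappy people outside $D$ is at most

$$\frac{32(B+1)}L(8s+2B)<\frac\gamma8.\tag{9}$$

Matching $N$ into $D$ leaves at most $d$ people of $D$ unhappy. Thus $s<d+\gamma/8$. Since also $d\le f(H)\le s+\gamma/4$, we get $d=s$ and $0\le\mu\le\gamma/4$.

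Now match $N$ into $D\setminus\{i\}$ and give $J$ to $i$. At most $s-1$ other people of $D$ are unhappy. By (9), we reach a contradiction if $i$ can be made happy with probability at least $\gamma/8$. This proves (a).

Suppose (b) fails. Before step 4, give $i$ the withheld $1-\gamma/4$ fraction of every unmatched piece of every good in $Q$. Measure these goods by the values $a_j/\theta\le1$. By (7), the variable

$$U=\frac1L\sum_{\ell=1}^L\sum_{j\in Q}\frac{a_j}\theta Z_j^\ell$$

has mean at least $1+\gamma-\mu\ge1+3\gamma/4$. Its variance is at most $\mathbb EU/L$. Since $L\ge128/\gamma^2$, we have $U\ge(1-\gamma/8)\mathbb EU$ with probability at least $1/2$. In that case the fractional value of $i$ is at least

$$(1-\gamma/4)(1-\gamma/8)(1+3\gamma/4)\ge1+\gamma/4.$$

Include $i$ in the application of Lemma 3, with $b_i=0$. This does not affect (9). With overall probability at least $\gamma/8$, she receives a set $S\subseteq Q$ with $a(S)>\theta$. Then $u_i(J\cup S)\ge a(J)+a(S)>1$, which is the required contradiction. □

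### 5.3. Finding the Blocks

For a flow pair $\pi=(i,C)$, let $\lambda_\pi$ be the number of loops in $C$, and let $C^\circ$ be the rest of $C$. Call $\pi$ *clean* if $\lambda_\pi\le\gamma n$. Call it *regular* if it is clean, $i\in D$ and $c(C^\circ)<n^2$. For a regular pair, let $j_\pi$ be a good of $C^\circ$ with the largest $a_j$, and let $P_\pi$ be its class.

The next lemma is where the real number $T>n-1$ is replaced by the integer $n$.

**LEMMA 15.** *Let $\pi$ be regular and let $A=C\cap P_\pi$. Then*

$$a_{j_\pi}>1-5\gamma,\qquad a(A)\ge n/2,\qquad n-\lambda_\pi\le|A|\le2n.$$

*Proof.* Put $p=n-\lambda_\pi$ and $\theta=1-a_{j_\pi}$. Then $a(C^\circ)>p-1$. Lemma 14(b) with $J=\emptyset$ gives $t(C^\circ)\le1+\gamma$. Since $\gamma n\ge3$, Lemma 4 implies

$$(1-\theta)c(C^\circ)\ge\frac{(1-2\gamma)^2n^2}{1+\gamma}\ge(1-5\gamma)n^2.$$

As $c(C^\circ)<n^2$, we get $\theta<5\gamma$.

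Let $Q=C^\circ\setminus A$. For $j\in Q$ the set $\{j,j_\pi\}$ is spare, so $a_j\le\theta$ by Lemma 14(a). If $\theta=0$, then $a(Q)=0$. If $\theta>0$, then Lemma 14(b) with $J=\{j_\pi\}$ gives $t(Q)\le3\theta$. Writing $V=a(Q)/\theta$, we obtain from Lemma 4 that

$$c(Q)\ge V^2/3-V,\tag{10}$$

so $V\le2n$. In both cases $a(Q)\le10\gamma n$, and therefore $a(A)\ge n/2$.

By (8), $f(A)\le1+\gamma$. Cauchy–Schwarz gives

$$c(A)\ge\frac{|A|^2}{f(A)}-|A|\ge(1-\gamma)|A|^2-|A|,\tag{11}$$

so $|A|\le2n$.

It remains to rule out $|A|=p-1-q$ with $q\ge0$. In that case,

$$a(Q)>p-1-(1-\theta)|A|=q+\theta|A|.$$

Hence $\theta>0$ and

$$V>\frac q\theta+|A|\ge\max\Big\{\frac n2,\frac q{5\gamma}\Big\}.$$

Inequality (10) then gives

$$c(Q)\ge\frac{V^2}6\ge\frac n{12}\Big(\frac n4+\frac q{10\gamma}\Big)\ge6\gamma n^2+2nq.$$

On the other hand, $|A|\le n$ and $|A|^2\ge(1-4\gamma)n^2-2nq$. So (11) gives $c(A)\ge(1-6\gamma)n^2-2nq$. Adding the two bounds, we get $c(C^\circ)\ge n^2$, a contradiction. □

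The following lemma is the only place where submodularity is used.

**LEMMA 16.** *If $u_i$ is submodular, all regular pairs of $i$ have the same class $P_\pi$.*

*Proof.* Suppose $\pi=(i,C)$ and $\pi'$ are regular pairs of $i$ with different classes. Let $A=C\cap P_\pi$ and $j'=j_{\pi'}$. For every $j\in A$, Lemma 14(a) gives $u_i(\{j,j'\})\le1$, while $u_i(\{j'\})>1-5\gamma$. By submodularity,

$$u_i(A)\le1+5\gamma|A|\le1+10\gamma n<n/2.$$

This contradicts $a^\pi(A)\ge n/2$. □

### 5.4. Counting the People

Let $\rho$ be the total weight of the regular pairs. By (2), and by (8) applied to the set of loops,

$$\sum_\pi x_\pi\lambda_\pi\le\mu.\tag{12}$$

**LEMMA 17.** *We have*

$$|D|+\sum_{\pi\text{ regular}}x_\pi c(C^\circ)\ge\sigma\rho-8n\mu.$$

*Proof.* For a class $P$, let $\mu_P=\max\{0,f(P)-1\}$. Applying (8) to the union of the classes with $\mu_P>0$ gives $\sum_P\mu_P\le\mu$. By Lemma 15 and (2),

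$$\sum_{\pi\text{ regular}:\,P_\pi=P}x_\pi(n-\lambda_\pi)\le1+\mu_P.\tag{13}$$

In particular, the regular pairs with class $P$ have weight at most $4/n$.

For a regular pair, apply Cauchy–Schwarz to $p=n-\lambda_\pi$ goods of $C\cap P_\pi$. This gives

$$c(C^\circ)\ge\frac{p^2}{1+\mu_{P_\pi}}-p\ge n(n-1)-2n\lambda_\pi-n^2\mu_{P_\pi}.$$

Summing with weights $x_\pi$, we obtain

$$\sum_{\pi\text{ regular}}x_\pi c(C^\circ)\ge n(n-1)\rho-6n\mu.$$

For XOS utilities, add the inequality $|D|\ge f(D)\ge\rho$. For submodular utilities, Lemma 16 shows that at most $|D|$ classes occur as $P_\pi$. Summing (13) over these classes and using (12) gives $|D|\ge n\rho-2\mu$, which we add instead. □

*Proof of Theorem 11.* The people of $D$ have no neighbors outside $N$, and all goods of $N$ are loops. By (2),

$$\sum_\pi x_\pi c(C^\circ)\le\sum_{j\notin N}m_j\le k-|D|.\tag{14}$$

We bound the contribution of the pairs of $H$ to the left side.

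- The regular pairs are covered by Lemma 17.
- Every other clean pair of $D$ has $c(C^\circ)\ge n^2\ge\sigma$.
- A clean pair of $H\setminus D$ is hard, so $t(C^\circ)<K$. It also has $a(C^\circ)\ge n/2+K$. By Lemma 4, $c(C^\circ)\ge n^2/(4K)$.
- The pairs that are not clean have weight at most $\mu/(\gamma n)$, by (12). Omitting them loses at most $n^2$ per unit of weight.

Recall that $f(D)\ge s$ and $f(H)=s+\mu$. Substituting in (14),

$$
k\ge\sigma f(D)+\frac{n^2}{4K}f(H\setminus D)-8n\mu-\frac{n\mu}\gamma\ge s\sigma+\mu\Big(\frac{n^2}{4K}-308n\Big)\ge s\sigma.
$$

The last step uses $n\ge1232K$. This contradicts $k<s\sigma$. □

We can now derive the main result.

**THEOREM 18.** *There is an absolute constant $\kappa$ such that the following holds for all integers $r\ge0$ and $k\ge(2r+2)^\kappa$. For additive and for submodular utilities,*

$$\Gamma(k,r)=\Big\lfloor\sqrt{k/(r+1)}\Big\rfloor.$$

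*For XOS utilities,*

$$\Gamma(k,r)=\Big\lfloor\tfrac12+\sqrt{k/(r+1)-\tfrac34}\Big\rfloor.$$

*Proof.* Take $\kappa=2\kappa_0+1$. The claimed value $n_0$ is the largest integer with $sn_0^2\le k$ in the first case, and with $s(n_0^2-n_0+1)\le k$ in the second. Lemma 1 gives $\Gamma(k,r)\ge n_0$.

Suppose some instance has $T^*>n_0\,\mathrm{OPT}_r$. Scale it so that $\mathrm{OPT}_r\le1$ and $T^*>n_0$. Every allocation then leaves at least $s$ people unhappy. The integer $n=n_0+1$ exceeds $\sqrt{k/s}\ge(2s)^{\kappa_0}$, so Theorem 11 applies. Its conclusion contradicts the maximality of $n_0$. □

## 6. Further Discussion

### 6.1. Few People

We have not optimized $\kappa$, and the threshold given by our proof is very large. Some threshold is necessary, at least for XOS utilities. Arrange four goods in a $2\times2$ grid. Let one person count the largest number of goods she holds in a row, and let another do the same for columns. Then $T^*=2$ and $\mathrm{OPT}_0=1$, whereas the formula gives 1 for $k=2$.

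### 6.2. Open Directions

Corollary 10 needs only $k/(r+1)$ to be large, while Theorem 18 needs $k$ to exceed a polynomial in $r+1$. We do not know whether the exact formula holds under the weaker condition.

For subadditive utilities the gap is $\Theta(\sqrt k)$ by [4, 7]. Our proof relies on an additive function supporting each bundle, so it does not determine the constant in that case. It would be interesting to know whether the XOS example remains optimal there.

## References

[1] A. Asadpour and A. Saberi, *An approximation algorithm for max-min fair allocation of indivisible goods*, SIAM Journal on Computing 39(7), 2010.

[2] Y. Azar, D. Panigrahi, and O. Vardi, *Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan*, arXiv:2612.30711, 2026.

[3] É. Bamas, S. Morell, and L. Rohwedder, *The submodular Santa Claus problem*, SODA, 2025.

[4] N. Bansal and M. Sviridenko, *The Santa Claus problem*, STOC, 2006.

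[5] I. Bezáková and V. Dani, *Allocating indivisible goods*, SIGecom Exchanges 5(3), 2005.

[6] D. Chakrabarty, J. Chuzhoy, and S. Khanna, *On allocating goods to maximize fairness*, FOCS, 2009.

[7] Y. Chen, Y. Feng, W. Hu, S. Li, and R. Zhang, *Santa Claus and weighted Nash social welfare with subadditive valuations*, arXiv:2611.05229, 2026.

[8] S. Davies, V. Guruswami, and X. Ren, *Scheduling problems with constrained rejections*, arXiv:2511.00184, 2025.

[9] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, *Dependent rounding and its applications to approximation algorithms*, Journal of the ACM 53(3), 2006.

[10] D. Golovin, *Max-min fair allocation of indivisible goods*, Technical Report CMU-CS-05-144, 2005.

[11] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[12] B. Saha and A. Srinivasan, *A new approximation technique for resource-allocation problems*, Random Structures & Algorithms 52(4), 2018.

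[13] D. B. Shmoys and É. Tardos, *An approximation algorithm for the generalized assignment problem*, Mathematical Programming 62, 1993.
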